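\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\U}{\mathcal{U}}

\begin{document}

\title{Nearly D-optimal Factorial Designs from Blocks of Bounded Size under Generalized Linear Models with Many Small Random Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the locally D-optimal design problem for a large factorial experiment splits, up to any prescribed loss of efficiency, into separate problems of bounded size. The experiment has $k$ two-level factors and possibly a fixed number of further factors, discrete or continuous. The set of effects is arbitrary, provided that its size is at least a fixed fraction of $2^k$. A bounded number of coefficients take fixed values, the others are independent centered normal with variances $O(2^{-k})$, and efficiency is averaged over them. Each small problem is a D-optimal design problem on one block of runs, with an added information matrix that is common to all blocks. The bound on the block size depends neither on $k$ nor on the set of effects. For purely two-level experiments, blocks of two runs give a closed formula, and we identify models for which such blocks are sufficient and single runs are not. Under the logit and log links we obtain a weaker reduction for arbitrary design matrices with a bounded number of rows per parameter and normal linear predictors of bounded covariance.
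\end{abstract}

\section{Introduction}
\label{sec:intro}

Experiments with binary or count responses are usually analyzed by generalized linear models (McCullagh and Nelder, 1989). A link function $g$ relates the mean response to a linear combination $\eta$ of main effects and interactions,
$$g(E(Y))=\eta ,$$
and one observation carries information proportional to $\nu(\eta)=((g^{-1})'(\eta))^2/{\rm Var}(Y)$. Because $\eta$ involves the unknown coefficients, so does the best design. We follow the local approach of Chernoff (1953), in which the coefficients are given assumed values, and we maximize the determinant of the information matrix.

One line of work concerns continuous factors. Explicit designs are known for main-effects Poisson models with large enough slopes (Russell, Woods, Lewis and Eccleston, 2009) and for logit and probit models with one unbounded factor (Yang, Zhang and Huang, 2011). Experiments that mix continuous and discrete factors are generally handled numerically (Huang, Li, Mandal and Yang, 2024).

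Another line concerns the allocation of units to a given finite set of runs. Yang, Mandal and Majumdar (2012, 2016) and Yang and Mandal (2015) gave characterizations, special cases and algorithms. Tong, Volkmer and Yang (2014) solved the $2^2$ main-effects model by radicals and reduced the case of $n$ runs and $n-1$ parameters to one scalar equation. They also gave a criterion for the corners of a square to be optimal for two continuous factors. They pointed out that elimination of variables becomes impractical as the number of factors grows. This leaves open what solutions of small problems can say about large experiments.

We prove that, for a wide class of large experiments, small problems are all that has to be solved. The runs can be divided into blocks of bounded size, and each block can be designed separately. The rest of the experiment enters only through one matrix $\Omega$, which measures the information that a block borrows from the others. This holds for \emph{every} set of effects containing at least a fixed fraction of all possible effects, whatever its pattern of interactions or the generators of the regular fraction. We assume that all but a bounded number of the coefficients are small independent normal variables, and the conclusion is that the design has expected efficiency at least $1-\varepsilon$. It does not assert exact optimality. Nor does it cover models whose number of parameters is a vanishing fraction of the number of runs, such as main effects on a large full factorial.

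The closest earlier results come from random matrix theory. Tulino, Caire, Shamai and Verd\'u (2010) and Anderson and Farrell (2014) proved asymptotic freeness for Fourier-type matrices combined with independent randomization. The former paper uses it to obtain water-filling power allocations. Dudeja and Bakhshizadeh (2022) treated weights that depend on a normal linear predictor, for a randomly chosen set of Hadamard columns. Randomly chosen effects correspond to blocks of one run. For a general set of effects such blocks are not enough, as Theorem~\ref{thm:need} shows, and suitable ones have to be found. We find them by the arithmetic regularity argument of Green (2005), in the strong form described by Tao (2007). Our equations for $\Omega$ are those of operator-valued subordination (Belinschi, Mai and Speicher, 2017), known in physics as the coherent potential approximation (Soven, 1967), coupled here with a design problem.

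The paper is arranged in the following way. Section~\ref{sec:block} defines the block problem and the equations for $\Omega$. Section~\ref{sec:general} contains the main theorem. Section~\ref{sec:two} makes the solution explicit when all factors have two levels. Section~\ref{sec:any} treats arbitrary design matrices. Section~\ref{sec:appl} gives examples and shows that blocks cannot be dispensed with. Proofs are in the Appendix.

\section{D-optimal Allocation within a Block}
\label{sec:block}

Let $G=\{-1,1\}^k$, a group under coordinatewise multiplication, and let $n=2^k$. We call its elements runs. For $S\subset\{1,\ldots,k\}$ put $\chi_S(x)=\prod_{i\in S}x_i$. The remaining factors, if any, form a variable $u$ in a compact set $\U$ of a Euclidean space. Their regression functions $f=(f_1,\ldots,f_r)'$ are continuous and linearly independent on $\U$. A model is a set $F$ of $d$ pairs $(j,S)$, with linear predictor
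$$\eta(u,x)=\sum_{(j,S)\in F}\beta_{jS}f_j(u)\chi_S(x)=f(u)'\theta_x,$$
where $\theta_x\in\mathbb R^r$ has $j$th coordinate $\sum_S\beta_{jS}\chi_S(x)$. For a finite measure $\xi$ on $\U\times G$ with total mass $\|\xi\|$, the information matrix is
$$M(\xi)=\int\nu(\eta)\,{\bf f}\,{\bf f}'\,d\xi,\qquad {\bf f}(u,x)=\big(f_j(u)\chi_S(x)\big)_{(j,S)\in F}.$$
Let $M_*$ be the information matrix of a D-optimal probability measure, and put $\eff(\xi)=(|M(\xi/\|\xi\|)|/|M_*|)^{1/d}$. We make three assumptions, with a fixed $K\geq1$.
\begin{itemize}
\item[(A1)] $n\leq Kd$.
\item[(A2)] The $\beta_{j\emptyset}$ are constants in $[-K,K]$. The other coefficients are independent, with $\beta_{jS}\sim N(0,\sigma_{jS}^2)$ and $0\leq\sigma_{jS}^2\leq K/n$.
\item[(A3)] $\nu$ is continuous and $\exp(-Ke^{K|t|})\leq\nu(t)\leq Ke^{K|t|}$.
\end{itemize}
Assumption (A3) holds for the logit, probit, log-log and complementary log-log links and for Poisson regression. The scaling in (A2) keeps the linear predictor of order one, as in Sur and Cand\`es (2019). Designs are computed from the realized coefficients, and the distribution in (A2) specifies which values are typical.

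\begin{remark}{\rm
A purely two-level experiment has $r=1$, $f=1$ and $\U$ a single point. A regular fraction is a full factorial in its $k$ basic factors, and each of its columns is some $\pm\chi_S$. Thus every estimable model on a regular fraction has the form above. Any $m$ of its effects may be given fixed values: choose the basic factors so that these effects involve only the first $m$ of them, and move those factors into $u$.
}\end{remark}

Let $H$ be a subgroup of $G$ of order $h$. Its cosets are the \emph{blocks}. Given $\theta=(\theta_x)_{x\in H}$ and finite measures $\xi=(\xi_x)_{x\in H}$ on $\U$, let $Q$ be the matrix of order $rh$ with the matrices
$$Q_x=\int\nu(f(u)'\theta_x)f(u)f(u)'\,d\xi_x(u)$$
on its diagonal and zeros elsewhere. For a positive definite $\Omega$ of order $rh$, the \emph{block problem} is
\begin{equation}\label{block}
\varphi(\Omega,\theta)=\max_\xi\ \big\{\log|\Omega+Q|-\|\xi\|\big\}.
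\end{equation}
Put $m(t)=r\max_u\nu(f(u)'t)\|f(u)\|^2$ for $t\in\mathbb R^r$.

\begin{lemma}\label{lem:block}
The maximum in (\ref{block}) is attained. A measure $\xi$ attains it if and only if
\begin{equation}\label{kkt}
\nu(f(u)'\theta_x)\,f(u)'[(\Omega+Q)^{-1}]_{xx}f(u)\leq1\quad\mbox{for all }u,x,
\end{equation}
with equality on the support of $\xi$. The optimal matrix $Q=Q(\Omega,\theta)$ and the optimal mass are unique and continuous in $(\Omega,\theta)$. Moreover $\|\xi_x\|\leq r$ and $\tr Q_x\leq m(\theta_x)$.
\end{lemma}

It remains to choose $\Omega$. We take it to be \emph{invariant}, that is, to commute with the translations of $H$. Then $\Omega=\sum_\psi\Omega_\psi\otimes\psi\psi'/h$, where $\psi$ ranges over the $h$ characters of $H$, written as $\pm1$ vectors, and $\Omega_\psi$ has order $r$. We write $S\in\psi$ if $\chi_S$ restricts to $\psi$ on $H$. Each class $\psi$ contains $n/h$ sets.

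Fix $0<\delta<1$. Let $D_S$ be the diagonal matrix whose $j$th entry is $\delta$ if $(j,S)\in F$ and $1/\delta$ otherwise. It acts as a prior precision: almost nothing is known about an effect in the model, and an effect outside it is almost known. With $\theta_H=(\theta_x)_{x\in H}$, we seek invariant matrices $\Omega\succ0$ and $\Sigma\succeq0$ such that
\begin{eqnarray}
(\Omega+\Sigma)^{-1}&=&E\,\big(\Omega+Q(\Omega,\theta_H)\big)^{-1},\label{eq1}\\
(\Omega_\psi+\Sigma_\psi)^{-1}&=&\frac hn\sum_{S\in\psi}(\Sigma_\psi+D_S)^{-1}\quad\mbox{for all }\psi.\label{eq2}
\end{eqnarray}
The expectation is over a normal vector of dimension $rh$, and the sum has at most $2^r$ distinct terms. So the size of this system depends on $r$ and $h$ only.

\begin{lemma}\label{lem:exist}
Under (A2) and (A3), equations (\ref{eq1}) and (\ref{eq2}) have a solution. Every solution satisfies $\delta I\preceq\Omega\preceq\delta^{-1}I$ and $\Sigma\preceq CI$, where $C$ depends only on $K$ and $f$.
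\end{lemma}

Fix a probability measure $\xi_0$ on $\U$ with $\int ff'd\xi_0\succ0$. The \emph{block design} $\xi_H$ is obtained in three steps.
\begin{itemize}
\item[(1)] Solve (\ref{eq1}) and (\ref{eq2}) for $\Omega$.
\item[(2)] In each block $b=xH$, solve (\ref{block}) with $\theta_b=(\theta_{xy})_{y\in H}$.
\item[(3)] Combine the solutions and add $\sqrt\delta\,\xi_0$ at every run.
\end{itemize}

\section{General Case of an Arbitrary Set of Effects}
\label{sec:general}

For nonempty $I\subset\{1,\ldots,r\}$ let $F_I=\{S:(j,S)\in F\mbox{ for all }j\in I\}$, and put
$$a_I(y)=\frac1n\sum_{S\in F_I}\chi_S(y),\qquad y\in G.$$
When $r=1$ we write $a(y)$, and $a(xy)$ is the $(x,y)$ entry of the hat matrix of the linear model. Runs linked by a large entry should share a block. Given $\gamma>0$ and a positive function $\mu$, we call $H$ \emph{$(\gamma,\mu)$-regular} if there is a subgroup $H_1\supset H$ with
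$$\sum_I\sum_{y\in H_1\setminus H}a_I(y)^2\leq\gamma^2,\qquad |a_I(y)|\leq\mu(h)\quad\mbox{for all $I$ and all }y\notin H_1 .$$
The model is \emph{hierarchical} if $(j,S)\in F$ and $T\subset S$ imply $(j,T)\in F$. Let $e_i\in G$ be the sign change of the $i$th factor.

\begin{lemma}\label{lem:reg}
There is $h_0=h_0(r,\gamma,\mu)$ such that every $F$ has a $(\gamma,\mu)$-regular subgroup of order at most $h_0$. If $F$ is hierarchical, then $|a_I(y)|\leq a_I(e_i)$ whenever $y_i=-1$, and the subgroup can be generated by some of the $e_i$.
\end{lemma}

The information matrices of different blocks are dependent, since they involve the same coefficients. The next lemma controls this dependence. We write $\|\cdot\|$ for the operator norm of a matrix and $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm. For a possibly random matrix $W$ put $\|W\|_{(4)}=(E\sum_{i,j}W_{ij}^4)^{1/4}$.

\begin{lemma}\label{lem:word}
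Let $z$ be a standard normal vector. Let $A_1,\ldots,A_m$ be diagonal matrices with $EA_s=0$ and $\|A_s\|\leq L$, whose diagonals are smooth functions of $z$ with Jacobians of operator norm at most $L$. Let $B_0,\ldots,B_m$ be nonrandom with $\|B_s\|\leq L$. Then, in all dimensions,
$$\|B_0A_1B_1\cdots A_mB_m\|_{(4)}\leq C(m,L)\max_s\|B_s\|_{(4)}.$$
\end{lemma}

We now pass to matrices of order $rn$. Let $\Omega$ and $\Sigma$ also denote the matrices obtained by repeating them on every block. Let $Q$ consist of the matrices $Q(\Omega,\theta_b)$, and let $D=\sum_SD_S\otimes\chi_S\chi_S'/n$. Write $[W]_H$ for the matrix obtained from $W$ by setting all entries between different blocks to zero. Define
\begin{eqnarray*}
Z&=&[(Q+D)^{-1}]_H-(\Omega+Q)^{-1},\\
\Delta&=&\log|Q+D|-\log|\Omega+Q|-\log|\Sigma+D|+\log|\Omega+\Sigma| .
\end{eqnarray*}
The matrix $Z$ compares the optimality conditions of the whole experiment with those of the blocks, and $\Delta$ compares the objective functions.

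\begin{lemma}\label{lem:sub}
Assume (A2) and (A3). For all $\delta\in(0,1)$ and $\zeta>0$ there are $\gamma$ and $\mu$, depending only on $\delta,\zeta,K,\nu$ and $f$, with the following property. If $H$ is $(\gamma,\mu)$-regular and $(\Omega,\Sigma)$ solves (\ref{eq1}) and (\ref{eq2}), then $E\|Z\|_\HS^2\leq\zeta^2n$ and $E|\Delta|\leq\zeta n$.
\end{lemma}

These lemmas lead to the main result.

\begin{theorem}\label{thm:main}
Fix $K$, $\U$, $f$, $\xi_0$ and a function $\nu$ satisfying (A3). For every $\varepsilon>0$ there are $\delta$ and $h_0$ with the following property. For every $k$ and every $F$ satisfying (A1), there is a subgroup $H$ of order at most $h_0$ such that, under any distribution in (A2) and for any solution of (\ref{eq1}) and (\ref{eq2}),
\begin{equation}\label{main}
E\log\eff(\xi_H)\geq-\varepsilon,\qquad
E\,\Big|\log|M_*|-\sum_b\varphi(\Omega,\theta_b)-c_0\Big|\leq\varepsilon d,
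\end{equation}
where
$$c_0=\sum_\psi\sum_{S\in\psi}\log\frac{|\Sigma_\psi+D_S|}{|\Omega_\psi+\Sigma_\psi|}+(rn-d)\log\delta+d\log\frac nd+d .$$
In particular $E\eff(\xi_H)\geq1-\varepsilon$. Furthermore:
\begin{itemize}
\item[(i)] If $F$ is hierarchical, the blocks can be taken to be full factorials in at most $\log_2h_0$ of the factors, with the others held fixed.
\item[(ii)] For every $h$ there is $\kappa>0$, independent of $k$ and $F$, such that (\ref{main}) holds for any subgroup $H$ of order $h$ with $|a_I(y)|\leq\kappa$ for all $I$ and all $y\notin H$.
\end{itemize}
\end{theorem}

\begin{remark}{\rm
As is usual with regularity arguments, the proof gives no usable value of $h_0$. For a particular model one inspects the numbers $a_I(y)$ and applies (ii). The examples in Section~\ref{sec:appl} have $h\leq2$.
}\end{remark}

\section{Case with Two-level Factors Only}
\label{sec:two}

Let $r=1$, $f=1$ and $v_x=1/\nu(\theta_x)$. A design assigns a mass $s_x\geq0$ to each run, and $Q={\rm Diag}\{s_x/v_x\}$. Let $\alpha_\psi$ be the proportion of the sets in class $\psi$ that belong to the model. When these proportions stay away from $0$ and $1$, the equations for $\Omega$ can be replaced by the minimization of
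\begin{equation}\label{convex}
\Lambda(\Omega)=E\varphi(\Omega,\theta_H)-\sum_\psi(1-\alpha_\psi)\log\Omega_\psi ,
\end{equation}
which does not involve $\delta$.

\begin{theorem}\label{thm:two}
Assume (A1)--(A3), $r=1$, $f=1$, and $\alpha_0\leq\alpha_\psi\leq1-\alpha_0$ for all $\psi$, where $\alpha_0>0$. Then $\Lambda$ is convex in the variables $\log\Omega_\psi$ and attains its minimum. For every $\varepsilon>0$ there are $\delta,\kappa>0$, depending only on $\varepsilon,h,\alpha_0,K$ and $\nu$, such that the following holds. If $|a(y)|\leq\kappa$ for all $y\notin H$, and any minimizer of $\Lambda$ is used in step~(1), then (\ref{main}) holds with
$$c_0=\frac nh\sum_\psi\Big\{\alpha_\psi\log\alpha_\psi+(1-\alpha_\psi)\log\frac{1-\alpha_\psi}{\Omega_\psi}\Big\}+d\log\frac nd+d .$$
\end{theorem}

For $h=1$ the block problem gives $s_x=\max(0,1-\Omega v_x)$, the water-filling rule of communication theory. For $h=2$, denote the trivial and the nontrivial character by $+$ and $-$. Put $\lambda=(\Omega_++\Omega_-)/2$ and $\rho=(\Omega_+-\Omega_-)/2$.

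\begin{lemma}\label{lem:pair}
Let $h=2$ and label the two runs so that $v_1\leq v_2$. The solution of (\ref{block}) is
\begin{equation}\label{pair}
s_i=\frac{1+\sqrt{1+4\rho^2v_1v_2}}{2}-\lambda v_i,\qquad i=1,2,
\end{equation}
provided that this gives $s_2\geq0$. Otherwise $s_2=0$ and $s_1=\max\{0,\,1-(\lambda-\rho^2/\lambda)v_1\}$.
\end{lemma}

\begin{remark}{\rm
For any $h$, suppose that $\Omega=\lambda I+\rho{\bf 1}{\bf 1}'$. By (\ref{kkt}) and the Sherman--Morrison formula, every positive mass has the form
$$s_x=\frac{1\pm\sqrt{1-cv_x}}2-\lambda v_x ,$$
with one constant $c$ for each block. Setting $\lambda=0$ gives the form found by Tong, Volkmer and Yang (2014, Theorem~2), and setting $c=0$ gives water-filling.
}\end{remark}

\section{From Factorial Models to Arbitrary Design Matrices}
\label{sec:any}

An arbitrary design matrix has no group that could supply blocks. Nevertheless, a nearly optimal mass for each run can still be computed from a bounded number of linear predictors. In this section $X$ is any $n\times d$ matrix of rank $d$ without zero rows and $\eta=X\beta$. The information matrix of masses $s=(s_1,\ldots,s_n)$ is $M(s)=X'{\rm Diag}\{s_i\nu(\eta_i)\}X$.

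\begin{theorem}\label{thm:any}
Suppose that $n\leq Kd$, that $\log\nu$ has a continuous derivative bounded by $K$, and that $\eta$ is normal with any mean and with covariance matrix at most $KI$. For every $\varepsilon>0$ there are nonrandom sets $N_1,\ldots,N_n$, each of size at most $C(\varepsilon,K)$, and positive functions $s_i=s_i(\eta_j:j\in N_i)$ such that $E\log\eff(s)\geq-\varepsilon$.
\end{theorem}

The condition on $\nu$ holds for logistic and Poisson regression. Theorem~\ref{thm:any} covers nonregular designs, but its functions $s_i$ vary from run to run and are not obtained from a small design problem.

\section{Applications of Block Designs}
\label{sec:appl}

\subsection{Significance of the blocks}

\begin{example}\label{ex:treat}{\rm
Let $r=1$ and let $x_1$ be a treatment. The model contains the effects without $x_1$ up to order $m_+$ and those with $x_1$ up to order $m_-$, where $m_\pm=\lfloor(k+z_\pm\sqrt k)/2\rfloor$ and $z_-<z_+$ are fixed. It is hierarchical. For $i\neq1$ the number $a(e_i)$ is at most a sum of two binomial probabilities, so it is $O(k^{-1/2})$. By Lemma~\ref{lem:reg}, Theorem~\ref{thm:two} applies for large $k$ to the subgroup generated by $e_1$. Here $\alpha_\pm\to\Phi(z_\pm)$, with $\Phi$ the standard normal distribution function. Lemma~\ref{lem:pair} divides the units between the two treatments at each setting of the other factors.
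}\end{example}

\begin{example}{\rm
Take the intercept, and include each $S$ of odd size independently with a fixed positive probability. This is the main-effects model of a regular foldover design. Let $H$ be generated by the simultaneous sign change of all basic factors. Hoeffding's inequality gives $\max_{y\notin H}|a(y)|=O(\sqrt{k/n})$ with probability tending to one. Hence Theorem~\ref{thm:main}(ii) and Lemma~\ref{lem:pair} apply, with each run paired with its mirror image.
}\end{example}

In Example~\ref{ex:treat}, one might hope to do as well by treating each run separately. The next theorem shows that this loses a fixed proportion of the information. It covers the uniform design and water-filling with a fixed positive mass added to each run.

\begin{theorem}\label{thm:need}
Let $r=1$, $f=1$, $h=2$, and let $\nu$ be nonconstant and satisfy (A3). Let the intercept be fixed and the other coefficients be independent $N(0,\sigma^2/d)$ with $\sigma>0$ fixed. Suppose that, as $k\to\infty$, $\max_{y\notin H}|a(y)|\to0$ and $\alpha_+,\alpha_-$ tend to different limits in $(0,1)$. Then there is $c>0$ such that, for every continuous function $s$ that is bounded above and away from zero, the design $\xi_s$ with masses $s(\theta_x)$ satisfies
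$$\limsup_{k\to\infty}E\log\eff(\xi_s)\leq-c .$$
\end{theorem}

\subsection{Experiments with continuous factors}

\begin{example}{\rm
Let $\U=[-1,1]^2$ and $f(u)=(1,u_1,u_2)'$. Let $(j,S)\in F$ when $|S|\leq(k+z_j\sqrt k)/2$, for fixed $z_1,z_2,z_3$. As in Example~\ref{ex:treat}, all $a_I(y)$ with $y$ different from the identity are $O(k^{-1/2})$, so Theorem~\ref{thm:main}(ii) applies with $h=1$ for large $k$. The number of parameters is of order $2^k$, but the design is found by solving a separate three-parameter problem on the square at each run. All these problems use the same $3\times3$ matrix $\Omega$. The corners suffice in one of them exactly when its best corner allocation satisfies (\ref{kkt}) on the whole square. This is the counterpart, with borrowed information, of the boundary criterion of Tong, Volkmer and Yang (2014, Theorem~5).
}\end{example}

\appendix

\section{Appendix}

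Under (A2), the distribution of $(\theta_x)_{x\in G}$ is invariant under translations. This vector is an affine function of a standard normal vector $z$, and the linear part has norm at most $\sqrt K$. Each coordinate has mean in $[-K,K]$ and variance at most $K$. Hence (A3) bounds $Em(\theta_x)^2$ and $E\max_u(\log\nu(f(u)'\theta_x))^2$ in terms of $K$ and $f$.

For later use, the proofs of Lemma~\ref{lem:sub} and Theorem~\ref{thm:main} allow the entries $1/\delta$ of $D_S$, $S\in\psi$, to be replaced by a number $R_\psi$, with $\delta R_\psi$ between two fixed positive constants. Equation (\ref{eq2}) then places the eigenvalues of $\Omega$ between the smallest and the largest eigenvalue of $D$.

\subsection{Proof of Lemma~\ref{lem:block}}

The objective tends to $-\infty$ as $\|\xi\|\to\infty$, and measures of bounded mass form a weakly compact set. So the maximum is attained. Strict concavity of the log determinant makes $Q$ unique, and hence also $\|\xi\|$. The derivative of the objective in the direction of a point mass at $(u,x)$ is the left side of (\ref{kkt}) minus one. By concavity, this gives the characterization.

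Integrating the equality in (\ref{kkt}) against $\xi_x$ shows that $\|\xi_x\|$ is the trace of an $r\times r$ principal submatrix of $Q^{1/2}(\Omega+Q)^{-1}Q^{1/2}\preceq I$. Thus $\|\xi_x\|\leq r$ and $\tr Q_x\leq m(\theta_x)$. Continuity follows from uniqueness, because a weak limit of maximizers is a maximizer.
\hfill$\#$

\subsection{Proof of Lemma~\ref{lem:exist}}

Given an invariant $\Omega\succ0$, define $\Sigma$ by (\ref{eq1}). It is invariant, by the uniqueness of $Q$ and the translation invariance of the law of $\theta_H$. Operator convexity and monotonicity of the inverse give
$$(\Omega+EQ)^{-1}\preceq E(\Omega+Q)^{-1}\preceq\Omega^{-1}.$$
Therefore $0\preceq\Sigma\preceq EQ\preceq CI$. Given $\Sigma$, define a new $\Omega$ by (\ref{eq2}). The right side of (\ref{eq2}) lies between $(\Sigma_\psi+\delta^{-1}I)^{-1}$ and $(\Sigma_\psi+\delta I)^{-1}$, so the new matrix lies between $\delta I$ and $\delta^{-1}I$. The composite map is continuous by Lemma~\ref{lem:block} and bounded convergence. Brouwer's theorem gives a fixed point.
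\hfill$\#$

\subsection{Proof of Lemma~\ref{lem:reg}}

Parseval's identity gives $\sum_I\sum_ya_I(y)^2\leq2^r$. Start from the trivial group $H^{(0)}$. Let $H^{(t+1)}$ be generated by $H^{(t)}$ and all $y$ such that $|a_I(y)|>\mu(|H^{(t)}|)$ for some $I$. There are at most $2^r\mu(|H^{(t)}|)^{-2}$ such elements, and each at most doubles the order. The sets $H^{(t+1)}\setminus H^{(t)}$ are disjoint, so for some $t\leq2^r/\gamma^2$ this set contributes at most $\gamma^2$ to the Parseval sum. Take $H=H^{(t)}$ and $H_1=H^{(t+1)}$.

If $y_i=-1$, then
$$a_I(y)=\frac1n\sum_{S\not\ni i}\chi_S(y)\big\{1_{F_I}(S)-1_{F_I}(S\cup\{i\})\big\}.$$
For a hierarchical model the braces are nonnegative, so $|a_I(y)|\leq a_I(e_i)$. It then suffices to adjoin at each step the $e_i$ with $a_I(e_i)>\mu(|H^{(t)}|)$ for some $I$.
\hfill$\#$

\subsection{Proof of Lemma~\ref{lem:word}}

We use two standard facts about smooth Lipschitz functions $g_1,g_2$ of $z$ (Pisier, 1986; Houdr\'e and P\'erez-Abreu, 1995):
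$$E(g_1-Eg_1)^4\leq cE\|\nabla g_1\|^4,\qquad {\rm Cov}(g_1,g_2)=\int_0^1E\,\nabla g_1(z_t)'\nabla g_2(z)\,dt .$$
Here $c$ is an absolute constant and $z_t=tz+\sqrt{1-t^2}\,\tilde z$, with $\tilde z$ an independent copy of $z$.

Let $\circ$ denote the entrywise product, and let $\|Y\|_{S_4}^4=\tr\{(YY')^2\}$. Then $\sum Y_{ij}^4\leq\|Y\|_{S_4}^4$. We also have
\begin{equation}\label{schur}
\|T\circ U\|_{S_4}^4\leq\|T\|^4\sum_{i,j}U_{ij}^4 .
\end{equation}
Indeed, the left side is a sum of products over the four positions $(i,j)$, $(p,j)$, $(p,l)$, $(i,l)$. The absolute value of such a product is the geometric mean of $U_{ij}^4T_{pj}^2T_{il}^2$ and the three analogous terms, so it is at most their average. Summing any one of these terms over all indices gives at most the right side of (\ref{schur}), since rows and columns of $T$ have length at most $\|T\|$.

We argue by induction on $m$, the case $m=0$ being trivial. Let $W$ be the product and $\epsilon=\max_s\|B_s\|_{(4)}$. Write $W=U_sA_sV_s$, where $U_s$ and $V_s$ are shorter products of the same type. Let $J_s$ be the Jacobian of the diagonal of $A_s$. By the product rule,
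$$\|\nabla W_{ij}\|^2\leq mL^2\sum_s\big[(U_s\circ U_s)(V_s\circ V_s)\big]_{ij}.$$
Since $\|V_s\circ V_s\|\leq\|V_s\|^2$, the first Gaussian fact and the induction hypothesis give
$$\|W-EW\|_{(4)}^4\leq C\sum_sE\|U_s\circ U_s\|_\HS^2=C\sum_s\|U_s\|_{(4)}^4\leq C\epsilon^4 .$$

For the mean, write $V_1=\tilde U_sA_sV_s$ for $s\geq2$. The covariance identity, applied to $(A_1)_{ii}$ and $(V_1)_{ij}$, gives
$$EW=\sum_{s=2}^m\int_0^1E\big[B_0(T_s\circ\tilde U_s)V_s\big]\,dt,\qquad T_s=J_1(z_t)J_s(z)' .$$
Here $\|T_s\|\leq L^2$, and $\tilde U_s$ is again a shorter product. By (\ref{schur}) and the induction hypothesis, $\|EW\|_{(4)}\leq\|EW\|_{S_4}\leq C\epsilon$.
\hfill$\#$

\subsection{Proof of Lemma~\ref{lem:sub}}

In this proof $C$ may depend on $\delta$, but never on $h$, $k$ or $F$. Put $\|W\|_2=(E\|W\|_\HS^2/n)^{1/2}$.

\medskip
{\it Step 1: a factorization.} Let
$$\Gamma=(\Omega+\Sigma)^{-1},\quad V=(\Omega+Q)^{-1},\quad A=\Gamma^{-1}(V-\Gamma)\Gamma^{-1},\quad B=(\Sigma+D)^{-1}-\Gamma .$$
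These matrices and $\Gamma^{-1}$ have norm at most $C$. The matrix $A$ is block diagonal, and $EA=0$ by (\ref{eq1}).

For $0\leq t\leq1$, the matrix $V_t=(1-t)\Gamma+tV$ satisfies $0\prec V_t\preceq\Omega^{-1}$. So $V_t=(\Omega+Q_t)^{-1}$ with $Q_t\succeq0$ and $Q_1=Q$. Since $Q_t+D=V_t^{-1}+(\Gamma+B)^{-1}-\Gamma^{-1}$, multiplying out gives an identity familiar in free probability (see Lehner, 2001):
\begin{equation}\label{factor}
Q_t+D=(\Omega+Q_t)\,\Gamma\,(I-tAB)\,(\Sigma+D).
\end{equation}
Hence
$$(I-tAB)^{-1}=(\Sigma+D)\{I+(Q_t+D)^{-1}(\Omega-D)\}\Gamma$$
has norm at most $C$. By the Neumann series, $W(t)=B(I-tAB)^{-1}$ is analytic and bounded by $C$ on a connected complex neighborhood of $[0,1]$ that depends only on these bounds. Its Taylor coefficients at $0$ are $W_m=(BA)^mB$.

Taking inverses and determinants in (\ref{factor}) at $t=1$, and using $(I-AB)^{-1}=I+AW(1)$, we get
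$$Z=V\Gamma^{-1}[W(1)]_H\Gamma^{-1}V,\qquad \Delta=-\int_0^1\tr\big(A[W(t)]_H\big)\,dt .$$
It therefore suffices to make $\|[W(t)]_H\|_2\leq\zeta/C$ on $[0,1]$.

There are $m_0$ and $\gamma_0>0$, independent of $h$, for which this follows from
\begin{equation}\label{taylor}
\|[W_m]_H\|_2\leq\gamma_0,\qquad m=0,\ldots,m_0 .
\end{equation}
To see this, suppose otherwise and take counterexamples with $m_0\to\infty$ and $\gamma_0\to0$. They are uniformly bounded analytic functions with values in Hilbert spaces. Take inner products with suitable unit vectors. Montel's theorem then yields a scalar analytic function that has zero Taylor series at $0$ but does not vanish at some point of $[0,1]$, which is impossible.

\medskip
{\it Step 2: splitting $B$.} Let $P_I$ be the matrix whose $r\times r$ entry at $(x,y)$ is $a_I(xy)$ times the identity. It multiplies $\mathbb R^r\otimes\chi_S$ by $1_{F_I}(S)$. The matrix $[P_I]_H$ multiplies the same space by the average of $1_{F_I}$ over the class of $S$. For $S\in\psi$, the matrices $\Omega$ and $\Sigma$ act on this space as $\Omega_\psi$ and $\Sigma_\psi$.

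Within a class, $(\Sigma_\psi+D_S)^{-1}$ depends only on the set $\{j:(j,S)\in F\}$. By inclusion and exclusion it equals
$$T_{\emptyset,\psi}+\sum_{I\neq\emptyset}T_{I,\psi}1_{F_I}(S),\qquad\|T_{I,\psi}\|\leq C .$$
Let $T_I$ be the invariant block diagonal matrix with components $T_{I,\psi}$. Subtracting class averages and using (\ref{eq2}) gives $B=\sum_IT_I(P_I-[P_I]_H)=B_1+B_2$, where
$$B_1=\sum_IT_I([P_I]_{H_1}-[P_I]_H),\qquad B_2=\sum_IT_I(P_I-[P_I]_{H_1}).$$
Both have operator norm at most $C$. Regularity gives $\|B_1\|_2\leq C\gamma$ and bounds every entry of $B_2$ by $Ch\mu(h)$. Consequently $\|B_2\|_{(4)}^4\leq Ch^2\mu(h)^2n$.

\medskip
{\it Step 3: smoothing $A$.} For fixed $h$, the function $(\Omega+Q(\Omega,\theta))^{-1}$ is bounded and jointly continuous. The matrix $\Omega$ ranges over a compact set, and the laws of $\theta_H$ allowed by (A2) form a tight family. Convolve this function in $\theta$ with a sufficiently narrow smooth kernel, subtract its expectation, and multiply by $\Gamma^{-1}$ on both sides. We obtain a block diagonal $\hat A$ with
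$$E\hat A=0,\qquad\|\hat A\|\leq C,\qquad\|A-\hat A\|_2\leq\gamma .$$
Each of its blocks is a function of $\theta_b$ whose derivatives are bounded in terms of $h$ and $\gamma$, uniformly in $k$ and $F$.

Replacing one factor at a time gives $\|W_m-(B_2\hat A)^mB_2\|_2\leq C^{m+1}\gamma$. Choose $\gamma$ so that this is at most $\gamma_0/2$ for $m\leq m_0$. This choice does not depend on $h$.

\medskip
{\it Step 4: the remaining product.} Using cyclic shifts inside the blocks, write $\hat A=\sum_{p=1}^{rh}A_p\Pi_p$ with $A_p$ diagonal and $\Pi_p$ a permutation matrix. Each $A_p$ is centered. The Jacobian of its diagonal with respect to $(\theta_x)$ is block diagonal, so the Jacobian with respect to $z$ has norm bounded in terms of $h$ and $\gamma$. Thus $(B_2\hat A)^mB_2$ is a sum of $(rh)^m$ products to which Lemma~\ref{lem:word} applies, with nonrandom factors $B_2$ and $\Pi_pB_2$.

The diagonal blocks contain $r^2hn$ entries. By the Cauchy--Schwarz inequality, for $m\leq m_0$,
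$$\big\|[(B_2\hat A)^mB_2]_H\big\|_2\leq(r^2h/n)^{1/4}\big\|(B_2\hat A)^mB_2\big\|_{(4)}\leq C(h,\gamma,m_0)\,\mu(h)^{1/2}.$$
Choose $\mu(h)$ so that the right side is at most $\gamma_0/2$. This proves (\ref{taylor}).
\hfill$\#$

\subsection{Proof of Theorem~\ref{thm:main}}

For any finite measure $\xi$, form the matrix $Q=Q(\xi)$ of order $rn$ from the $Q_x$. Let $Q_F$ be its restriction to the span of the orthonormal vectors ${\bf e}_j\otimes\chi_S/\sqrt n$, $(j,S)\in F$, where ${\bf e}_j$ is the $j$th unit vector. Then $Q_F=M(\xi)/n$. Put $J(\xi)=\log|Q_F|-\|\xi\|$. We have
\begin{equation}\label{norm}
\log\big|M(\xi/\|\xi\|)\big|=J(\xi)+d\log\frac nd+d+\Big\{\|\xi\|-d-d\log\frac{\|\xi\|}d\Big\}.
\end{equation}
The braces are nonnegative and vanish when $\|\xi\|=d$. So a maximizer $\xi_*$ of $J$ is $d$ times a D-optimal design, and
$$\log|M_*|=J(\xi_*)+d\log(n/d)+d,\qquad d\log\eff(\xi)\geq J(\xi)-J(\xi_*).$$
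Let $Q_*=Q(\xi_*)$. As in Lemma~\ref{lem:block}, the mass of $\xi_*$ at $x$ is the trace of an $r\times r$ principal submatrix of a matrix between $0$ and $I$, here an orthogonal projection. Hence $\tr Q_{*x}\leq m(\theta_x)$.

Let $D_0$ be the restriction of $D$ to the orthogonal complement of the above span, and put
$$J_\delta(\xi)=\log|Q+D|-\log|D_0|-\|\xi\| .$$
The Schur complement of $Q_F+\delta I$ in $Q+D$ is $D_0$ plus a nonnegative definite matrix of trace at most $\tr Q$. Therefore
\begin{equation}\label{ridge}
0\leq J_\delta(\xi)-\{\log|Q_F+\delta I|-\|\xi\|\}\leq C\delta\tr Q ,
\end{equation}
where from now on $C$ does not depend on $\delta$. In particular $J\leq J_\delta$.

Now let $\xi$ be the combination of the block solutions, so that $\xi_H$ is $\xi$ with $\sqrt\delta\,\xi_0$ added at each run. This addition contributes at least $\sqrt\delta\,l_xI$ to $Q_x$, where $l_x=c\min_u\nu(f(u)'\theta_x)$ and $c>0$ depends only on $f$ and $\xi_0$. Multiplying one nonnegative definite summand of rank at most $r$ by $t\geq1$ increases a log determinant by at most $r\log t$. Applying this at each run gives
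$$\log|Q_F+\delta I|\leq\log|Q(\xi_H)_F|+r\sum_x\log^+(\sqrt\delta/l_x).$$
Together with (\ref{ridge}), we obtain $J_\delta(\xi)\leq J(\xi_H)+\Delta_1$, where
$$\Delta_1=n\sqrt\delta+C\delta\sum_xm(\theta_x)+r\sum_x\log^+(\sqrt\delta/l_x).$$
By the moment bounds at the start of the Appendix, $E\Delta_1/n\to0$ uniformly as $\delta\to0$.

Next, $Q_*-Q$ is block diagonal. Concavity gives
$$J_\delta(\xi_*)-J_\delta(\xi)\leq\tr\big[\{(\Omega+Q)^{-1}+Z\}(Q_*-Q)\big]-\|\xi_*\|+\|\xi\| .$$
By (\ref{kkt}), $\tr\{(\Omega+Q)^{-1}Q_*\}\leq\|\xi_*\|$ and $\tr\{(\Omega+Q)^{-1}Q\}=\|\xi\|$. So the right side is at most $\Delta_2=2\|Z\|_\HS\{\sum_xm(\theta_x)^2\}^{1/2}$. We have shown that
$$J(\xi_H)\leq J(\xi_*)\leq J_\delta(\xi)+\Delta_2\leq J(\xi_H)+\Delta_1+\Delta_2 .$$
Finally, the definition of $\Delta$ gives
\begin{equation}\label{value}
J_\delta(\xi)=\sum_b\varphi(\Omega,\theta_b)+\log|\Sigma+D|-\log|\Omega+\Sigma|-\log|D_0|+\Delta .
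\end{equation}

For a subgroup as in Lemma~\ref{lem:sub} we have $E\Delta_2\leq C\zeta n$ and $E|\Delta|\leq\zeta n$. Choose $\delta$, and then $\zeta$, so that $E(\Delta_1+\Delta_2+|\Delta|)\leq\varepsilon n/K\leq\varepsilon d$. Since $\log|D_0|=-(rn-d)\log\delta$, both inequalities in (\ref{main}) hold for every $(\gamma,\mu)$-regular $H$. Lemma~\ref{lem:reg} supplies such a subgroup and proves (i). For (ii), take $\kappa=\mu(h)$ and $H_1=H$.
\hfill$\#$

\subsection{Proof of Theorem~\ref{thm:two}}

In the basis of characters, $|\Omega+Q|$ is a polynomial in the $\Omega_\psi$ whose coefficients are principal minors of $Q$. They are nonnegative, so $\log|\Omega+Q|$ is convex in the $\log\Omega_\psi$. Maximization and expectation preserve convexity.

Taking $Q=\min_x\nu(\theta_x)\,I$ in (\ref{block}) requires a mass of at most $h$. This gives $E\varphi\geq\sum_\psi\log(1+\Omega_\psi)-C$, where $C$ may now depend on $h$ and $\alpha_0$. Thus $\Lambda(\Omega)\geq\alpha_0\sum_\psi|\log\Omega_\psi|-C$, while $\Lambda(I)\leq C$. Minimizers therefore exist, and they satisfy $|\log\Omega_\psi|\leq C$.

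Since $Q(\Omega,\theta)$ is unique, $\varphi$ is differentiable in $\Omega$ with gradient $(\Omega+Q)^{-1}$. Define $\Sigma$ by (\ref{eq1}). Stationarity of $\Lambda$ says that $\Omega_\psi/(\Omega_\psi+\Sigma_\psi)=1-\alpha_\psi$, that is, $\Sigma_\psi=\alpha_\psi\Omega_\psi/(1-\alpha_\psi)$. Then (\ref{eq2}) holds exactly when $1/\delta$ is replaced by
$$R_\psi=\frac{(1-\alpha_\psi)\Sigma_\psi(\Sigma_\psi+\delta)}{\alpha_\psi\delta}-\Sigma_\psi .$$
For small $\delta$, the numbers $\delta R_\psi$ lie between two positive constants. So the proof of Theorem~\ref{thm:main}(ii) applies. The three nonrandom terms in (\ref{value}) add up to
$$\frac nh\sum_\psi\{\alpha_\psi\log\Sigma_\psi-\log(\Omega_\psi+\Sigma_\psi)\}+O(\delta n).$$
Substituting the value of $\Sigma_\psi$ gives the stated $c_0$.
\hfill$\#$

\subsection{Proof of Lemma~\ref{lem:pair}}

Put $q_i=s_i/v_i$ and $t=(\lambda+q_1)(\lambda+q_2)-\rho^2$. The objective is $\log t-q_1v_1-q_2v_2$. It is strictly concave on the set where $\Omega+Q\succ0$. Its stationary point there satisfies $\lambda+q_1=tv_2$ and $\lambda+q_2=tv_1$. So $t$ is the positive root of $v_1v_2t^2-t-\rho^2=0$, which gives (\ref{pair}).

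If this point has $s_2<0$, the constrained maximum has a zero mass. Moving all the mass to the run with the smaller $v_i$ does not decrease the objective, so $s_2=0$. Maximizing $\log(\lambda^2-\rho^2+\lambda s_1/v_1)-s_1$ over $s_1\geq0$ gives $s_1$.
\hfill$\#$

\subsection{Proof of Theorem~\ref{thm:any}}

We combine the multiplicative algorithm, as analyzed by Cohen, Cousins, Lee and Yang (2019), with the hypercontractive argument of Friedgut (1998). See Austin (2016) for its use with Lipschitz functions.

Let ${\bf x}_i'$ be the rows of $X$ and $\pi_i(s)=\nu(\eta_i){\bf x}_i'M(s)^{-1}{\bf x}_i$. Put $s_i^{(0)}=d/n$ and $s_i^{(t+1)}=s_i^{(t)}\pi_i(s^{(t)})$. These numbers lie in $(0,1]$ and sum to $d$. Let $\bar s$ be the average of $s^{(0)},\ldots,s^{(T-1)}$. Since $1/\pi_i$ is positive and concave, $\log\pi_i$ is convex, and so
$$\log\pi_i(\bar s)\leq\frac1T\log\frac{s_i^{(T)}}{s_i^{(0)}}\leq\frac{\log K}T .$$
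For masses $s_*$ summing to $d$, the arithmetic--geometric mean inequality gives $(|M(s_*)|/|M(\bar s)|)^{1/d}\leq\sum_is_{*i}\pi_i(\bar s)/d$. Hence $\log\eff(\bar s)\geq-(\log K)/T$.

If every $\log\{s_j\nu(\eta_j)\}$ changes by at most $\epsilon$, then $\log\{s_i\pi_i(s)\}$ changes by at most $2\epsilon$. By induction, $\phi=\bar s_i$, as a function of $\eta\in\mathbb R^n$, satisfies $\sum_j|\partial_j\phi|\leq L$ with $L=2^{T+1}K$. For $\tau>0$ let $N_i=\{j:E|\partial_j\phi|>\tau\}$. This set has at most $L/\tau$ elements.

Let $\tilde\eta$ be an independent copy of $\eta$. For $t>0$ define the Ornstein--Uhlenbeck smoothing
$$\phi_t(y)=E\phi\big(E\eta+e^{-t}(y-E\eta)+\sqrt{1-e^{-2t}}\,(\tilde\eta-E\eta)\big).$$
The Hermite expansion gives $E(\phi-\phi_t)^2\leq tKE\|\nabla\phi\|^2\leq tKL^2$. By Nelson (1973), this smoothing is a contraction from $L^p$ to $L^2$ for $p=1+e^{-2t}$. The conditional covariance of $\eta$ given $\eta_{N_i}$ is at most $KI$ and vanishes on $N_i$. So the Gaussian Poincar\'e inequality gives
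$$E\,{\rm Var}(\phi_t\mid\eta_{N_i})\leq K\sum_{j\notin N_i}E(\partial_j\phi_t)^2\leq K\sum_{j\notin N_i}\big(L^{p-1}E|\partial_j\phi|\big)^{2/p}\leq KL^2(\tau/L)^{2/p-1}.$$
Given $\delta>0$, choose $t$ and then $\tau$ so that $\hat s_i=E(\bar s_i\mid\eta_{N_i})$ satisfies $E|\hat s_i-\bar s_i|\leq\delta^2$.

Put $s_i=\hat s_i+\delta$. Changing one mass at a time, starting from $\bar s_i+\delta$, gives $\log|M(s)|\geq\log|M(\bar s)|-\sum_i|\hat s_i-\bar s_i|/\delta$. Also $E\sum_is_i=d+\delta n$. Therefore $E\log\eff(s)\geq-(\log K)/T-2K\delta$, which is at least $-\varepsilon$ for suitable $T$ and $\delta$.
\hfill$\#$

\subsection{Proof of Theorem~\ref{thm:need}}

The law of $\theta_H=(\theta_1,\theta_2)$ converges to a normal law whose covariance has eigenvalues proportional to the limits of $\alpha_\pm$. This law has full support. Below, $\alpha_\pm$, $\Lambda$ and expectations of functions of $\theta_H$ refer to the limit.

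Multiplying $s$ by a constant does not change the efficiency, so we assume $Es(\theta_1)=(\alpha_++\alpha_-)/2$. Approximation of $s$ by Lipschitz functions and the Poincar\'e inequality show that $\|\xi_s\|/d\to1$ in probability. This ratio is bounded above and away from zero, so the braces in (\ref{norm}) have expectation $o(n)$.

Let $\varphi_s(\Omega,\theta)$ be the objective in (\ref{block}) at the masses $s(\theta_1),s(\theta_2)$. Define $\Lambda_s$ by using $\varphi_s$ in (\ref{convex}). The proof of Lemma~\ref{lem:sub} uses only the continuity, translation equivariance and moment bound of $Q$, and not its optimality. So the argument for Theorem~\ref{thm:two} also evaluates $J_\delta(\xi_s)$, with a minimizer of $\Lambda_s$ in place of a minimizer of $\Lambda$. The minima for finite $k$ converge to the limiting minima, since the minimizers stay in a compact set. Let $\Omega^*$ minimize $\Lambda$. Using $J\leq J_\delta$ and letting $\delta\to0$, we obtain
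$$\limsup_{k\to\infty}\frac dnE\log\eff(\xi_s)\leq\frac{\min\Lambda_s-\min\Lambda}2\leq-\frac12E\{\varphi(\Omega^*,\theta_H)-\varphi_s(\Omega^*,\theta_H)\}.$$

It remains to bound the last expectation away from zero, uniformly in $s$. If its infimum were zero, the nonnegative integrand would tend to zero almost surely along a sequence of functions $s$. By uniqueness in (\ref{block}), $s(\theta_1)$ would then converge almost surely to the optimal mass $s_1^*(\theta_1,\theta_2)$. This continuous function would therefore not depend on $\theta_2$. We show that it does.

Stationarity of $\Lambda$ reads $\Omega^*_\pm\,[E(\Omega^*+Q)^{-1}]_\pm=1-\alpha_\pm$. If $\rho=0$, then $\Omega^*$ and $E(\Omega^*+Q)^{-1}$ are multiples of the identity, and $\alpha_+=\alpha_-$. So $\rho\neq0$. Also $Q$ is not almost surely zero, since otherwise $\alpha_\pm=0$.

By (\ref{kkt}), $Q\neq0$ exactly when $\min(v_1,v_2)<\lambda/(\lambda^2-\rho^2)$. The range of $1/\nu$ is a nondegenerate interval, so it has an interior point $v$ below this threshold. At $v_1=v_2=v$ the solution is symmetric and nonzero, so both masses are positive. Near this point (\ref{pair}) applies, and $s_1^*$ is strictly increasing in $v_2$ because $\rho\neq0$.
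\hfill$\#$

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Anderson, G.~W. and Farrell, B. (2014). Asymptotically liberating sequences of random unitary matrices. {\it Adv. Math.} {\bf 255}, 381--413.
\item Austin, T. (2016). On the failure of concentration for the $\ell^\infty$-ball. {\it Israel J. Math.} {\bf 211}, 221--238.
\item Belinschi, S.~T., Mai, T. and Speicher, R. (2017). Analytic subordination theory of operator-valued free additive convolution and the solution of a general random matrix problem. {\it J. Reine Angew. Math.} {\bf 732}, 21--53.
\item Chernoff, H. (1953). Locally optimal designs for estimating parameters. {\it Ann. Math. Statist.} {\bf 24}, 586--602.
\item Cohen, M.~B., Cousins, B., Lee, Y.~T. and Yang, X. (2019). A near-optimal algorithm for approximating the John ellipsoid. {\it Proc. 32nd Conference on Learning Theory}.
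\item Dudeja, R. and Bakhshizadeh, M. (2022). Universality of linearized message passing for phase retrieval with structured sensing matrices. arXiv:2008.10503.
\item Friedgut, E. (1998). Boolean functions with low average sensitivity depend on few coordinates. {\it Combinatorica} {\bf 18}, 27--35.
\item Green, B. (2005). A Szemer\'edi-type regularity lemma in abelian groups, with applications. {\it Geom. Funct. Anal.} {\bf 15}, 340--376.
\item Houdr\'e, C. and P\'erez-Abreu, V. (1995). Covariance identities and inequalities for functionals on Wiener and Poisson spaces. {\it Ann. Probab.} {\bf 23}, 400--419.
\item Huang, Y., Li, K., Mandal, A. and Yang, J. (2024). ForLion: a new algorithm for D-optimal designs under general parametric statistical models with mixed factors. arXiv:2309.09367.
\item Lehner, F. (2001). On the computation of spectra in free probability. {\it J. Funct. Anal.} {\bf 183}, 451--471.
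\item McCullagh, P. and Nelder, J.~A. (1989). {\it Generalized Linear Models}, 2nd ed. Chapman and Hall.
\item Nelson, E. (1973). The free Markoff field. {\it J. Funct. Anal.} {\bf 12}, 211--227.
\item Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. {\it Lecture Notes in Math.} {\bf 1206}, 167--241.
\item Russell, K.~G., Woods, D.~C., Lewis, S.~M. and Eccleston, J.~A. (2009). D-optimal designs for Poisson regression models. {\it Statist. Sinica} {\bf 19}, 721--730.
\item Soven, P. (1967). Coherent-potential model of substitutional disordered alloys. {\it Phys. Rev.} {\bf 156}, 809--813.
\item Sur, P. and Cand\`es, E.~J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. {\it Proc. Natl. Acad. Sci. USA} {\bf 116}, 14516--14525.
\item Tao, T. (2007). Structure and randomness in combinatorics. {\it Proc. 48th IEEE Symposium on Foundations of Computer Science}, 3--15.
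\item Tong, L., Volkmer, H.~W. and Yang, J. (2014). Analytic solutions for D-optimal factorial designs under generalized linear models. {\it Electron. J. Stat.} {\bf 8}, 1322--1344. arXiv:1306.5289.
\item Tulino, A.~M., Caire, G., Shamai, S. and Verd\'u, S. (2010). Capacity of channels with frequency-selective and time-selective fading. {\it IEEE Trans. Inform. Theory} {\bf 56}, 1187--1215.
\item Yang, J. and Mandal, A. (2015). D-optimal factorial designs under generalized linear models. {\it Comm. Statist. Simulation Comput.} {\bf 44}, 2264--2277.
\item Yang, J., Mandal, A. and Majumdar, D. (2012). Optimal designs for two-level factorial experiments with binary response. {\it Statist. Sinica} {\bf 22}, 885--907.
\item Yang, J., Mandal, A. and Majumdar, D. (2016). Optimal designs for $2^k$ factorial experiments with binary response. {\it Statist. Sinica} {\bf 26}, 385--411.
\item Yang, M., Zhang, B. and Huang, S. (2011). Optimal designs for generalized linear models with multiple design variables. {\it Statist. Sinica} {\bf 21}, 1415--1430.
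\end{list}

\end{document}
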